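# HOW MANY HUMAN LABELS DOES CORRELATION-BLIND JUDGE IDENTIFICATION NEED?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

One human label scores every candidate LLM judge at once. This sharing saves labels, but it makes a judge's chance of selection depend on how its errors overlap with those of its rivals. We ask how many labels are needed if the distribution of the decision may depend on the judges' accuracies but not on these overlaps. For every yes/no decision about which judges pass an accuracy mark with margin $\Delta$, the answer lies between the decision's approximate degree and its quantum query complexity, each multiplied by $\Delta^{-2}$ and capped at the pool size $N$. The procedures are classical, and no logarithmic factor is lost. Identifying the top $K\le M/2$ of $M$ judges with gap $\Delta$ takes $\Theta(\min\{N,\sqrt{KM}/\Delta^2\})$ labels. We also determine, at every error probability, the cost of deciding whether at least $K$ judges pass. The lower bounds allow fully adaptive item selection.

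## 1 INTRODUCTION

### 1.1 Motivation and contributions

Anonymous (2026) studies best-judge identification when all predictions are known and human labels are costly. That work builds its Weighted Pairwise Discrepancies (WPD) allocation on the fact that one label informs many comparisons. Its probability of correct selection (PCS) depends on both the accuracy gaps and the disagreement pattern.

The second dependence has a side effect. If $M$ judges are identical, each is selected with probability $1/M$ under random tie-breaking. Now let one judge reverse its predictions on a large block of items, half of which it had right. No accuracy changes. Under uniform labeling or WPD, however, its estimated lead is symmetric about zero. Its selection probability therefore rises to nearly $1/2$ whenever ties are rare.

We call a procedure *correlation-blind* if changes that preserve all accuracies leave its output distribution unchanged. Giving each judge a separate sample achieves this, at a cost of order at least $M$. The question is how much of the saving from shared labels a blind procedure can keep. We make three contributions.

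On the methodological side, we convert certain holomorphic functions into lotteries that are affine in each labeled item, and hence exactly blind. The conversion has no dependence on the dimension.

On the theoretical side, we show that every $T$-query quantum algorithm for a yes/no problem yields a classical blind procedure with $O(T/\Delta^2)$ labels. Conversely, a blind procedure with $B\ll N$ labels yields an approximating polynomial of degree $O(B\Delta^2)$.

For judge identification, we obtain matching upper and lower bounds. For the single best judge, the optimal order is attained by a rule that no coalition of judges can manipulate.

### 1.2 Related literature

**Active model selection and best-arm identification.** Hara et al. (2024) and Anonymous (2026) choose items using disagreements and do not require blindness. Bandit algorithms become blind when each pull uses a fresh item. They give $O(M/\Delta^2)$ labels for the best judge (Even-Dar et al., 2006) and $O(M\log(2K)/\Delta^2)$ for the top $K$ (Kalyanakrishnan & Stone, 2010). We know of no published blind procedure with sublinear dependence on $M$.

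**Incentives in competitions.** Winner-take-all contests are known to reward being different (Lichtendahl & Winkler, 2007). The closest remedy is the event lottery of Witkowski et al. (2023), which is also affine in each event's scores. It uses $O(M\log M/\Delta^2)$ events and needs $\Omega(M\log M)$ (Frongillo et al., 2021). Dughmi et al. (2017) obtain exact incentives from Bernoulli factories with an unbounded number of samples. Hays et al. (2026) give approximate protection against cloned submissions.

**Polynomials and quantum queries.** Beals et al. (2001) represent quantum algorithms by polynomials, and Aaronson & Ambainis (2015) represent them by bounded block-multilinear forms. Feeding batchwise majority votes into such a form would give our constant-error upper bound with an extra factor $\log M$. Analogous logarithms have been removed for quantum algorithms with noisy inputs (Høyer et al., 2003; Buhrman et al., 2007) and for polynomials (Sherstov, 2012). Our smoothed sign function is motivated by Sherstov's construction. The additional difficulty here is to obtain valid probabilities on *every* sample, including samples that violate the margin.

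## 2 PROBLEM SETUP

There are $N$ items and $M\ge2$ judges, with known predictions $g_{ij}\in\{0,1\}$ and fixed unknown labels $Y_i\in\{0,1\}$. Write $\boldsymbol I_i=(\mathbf 1\{g_{ij}=Y_i\})_{j\le M}$ and $\mu=N^{-1}\sum_i\boldsymbol I_i$.

A procedure with budget $B$ sees $g$, requests at most $B$ labels, and returns a decision. It may be randomized and adaptive. The budget is a hard cap, whereas WPD constrains the expected number of labels.

**Definition.** A procedure is *blind* if, for every $Y$, its output distribution depends on $g$ only through $\mu$.

Let $B_K(\Delta)$ be the least budget of a blind procedure that returns the top-$K$ set with probability at least $3/4$ whenever $\mu_{(K)}-\mu_{(K+1)}\ge\Delta$. Labeling all items gives $B_K(\Delta)\le N$.

Throughout, $\|\cdot\|$ is the maximum norm. The symbols $c,C$ denote positive universal constants, and $\asymp$ denotes equality up to such constants.

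## 3 BLINDNESS AND TARGET PROBABILITIES

### 3.1 An incentive perspective

Call a best-judge procedure *manipulation-proof* if, for every $g$ and $Y$, no set of judges can raise its total selection probability by changing its predictions, unless some member becomes more accurate.

Even for sets of size at most two, this requirement forces blindness. Suppose judge $k$ changes its predictions and keeps its accuracy. Applying the requirement in both directions shows that the selection probabilities $p_k$ and $p_k+p_j$ are unchanged for every $j$. Hence the whole distribution is unchanged. Any two prediction matrices with equal accuracies are connected by $M$ such changes.

### 3.2 Target selection probabilities

For complex $z,\lambda$ with $\operatorname{Re}\lambda>2(\operatorname{Im}z)^2$, use the principal square root to define

$$\gamma=\sqrt{z^2+\lambda},\qquad \chi=\frac z\gamma,\qquad W=\frac{1+\chi}{1-\chi}=\frac{(\gamma+z)^2}{\lambda}.\tag{1}$$

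At real arguments, $\chi$ is a smoothed sign and $W$ is an increasing weight. For a score vector $z\in\mathbb C^M$, set

$$G_j(z,\lambda)=\int_{\mathbb R}\frac{2\sqrt M\,W_j}{\gamma_jZ^2}\,d\tau,\qquad Z=\sqrt M+\sum_kW_k,\tag{2}$$

where $W_k$ and $\gamma_k$ are evaluated at $(z_k-\tau,\lambda)$. For real $z$, the values $G_j(z,1)$ form a lottery that concentrates on scores within $O(M^{1/4})$ of the maximum. Substituting estimated accuracies into this lottery does not ensure blindness, so we correct it.

## 4 LABELING AND SELECTION

**Stage 1: Uniform labeling.** Draw $n$ items $i_1,\dots,i_n$ uniformly with replacement, and record $x_t=2\boldsymbol I_{i_t}-\mathbf 1$. These vectors are independent with mean $\nu=2\mu-\mathbf 1$.

**Stage 2: Corrected lottery.** For a function $H(z,\lambda)$, define

$$\widetilde H(z)=\frac1{2\pi \mathrm i}\int_{\operatorname{Re}\lambda=a}H(z,\lambda)\,\frac{e^{D_0(\lambda-1)}}{\lambda-1}\Big(\frac2{1+\lambda}\Big)^{16}d\lambda,\tag{3}$$

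where $a>\max\{1,8\|\operatorname{Im}z\|^2\}$. With $\partial_x$ denoting the derivative in direction $x$, put

$$\mathcal A_hF=\Big[\prod_{t=1}^n(1+h\,\partial_{x_t})F\Big](0),\qquad \mathcal LH=\frac{\mathcal A_{\theta/\sqrt n}\,\widetilde H}{\widetilde 1}.\tag{4}$$

The universal constants $D_0$ and $\theta$ are fixed in Appendix A.1. Select judge $j$ with probability $\mathcal LG_j$.

**Blindness.** The expressions in (4) are affine in each $x_t$. Their expectations therefore equal their values at $x_1=\dots=x_n=\nu$, which depend on $\mu$ alone. This property is preserved when such procedures are combined adaptively, provided each uses fresh draws.

## 5 EXTENSION TO GENERAL DECISIONS

Suppose $|\mu_j-1/2|\ge\Delta$ for all $j$, and let $\sigma_j=\operatorname{sgn}(\mu_j-1/2)$ record whether judge $j$ passes. A *decision* is a nonconstant function $\varphi:\mathcal S\to\{\pm1\}$ with $\mathcal S\subseteq\{\pm1\}^M$. Let $B_\varphi(\Delta,\delta)$ be the least budget of a blind procedure that returns $\varphi(\sigma)$ with probability at least $1-\delta$ whenever the margin holds and $\sigma\in\mathcal S$. Blindness is required on all instances.

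We compare this budget with two standard quantities.

- The *approximate degree* $\deg_\delta(\varphi)$ is the least degree of a real polynomial $q$ with $|q|\le1$ on $\{\pm1\}^M$ and $\varphi q\ge1-2\delta$ on $\mathcal S$.
- The *quantum query complexity* $Q_\delta(\varphi)$ is the least number of queries with which a quantum algorithm computes $\varphi$ with error at most $\delta$.

The mean output of a $T$-query algorithm on input $\sigma$ is $P(\sigma)$, where

$$P(w)=v^*U_0^*O_wU_1^*\cdots O_wU_T^*\,\Pi\,U_TO_w\cdots U_1O_wU_0v.\tag{5}$$

Here $v$ is a unit vector, the $U_t$ are unitary, and $\Pi$ is Hermitian with eigenvalues $\pm1$. The matrix $O_w$ is diagonal, and each diagonal entry is $1$ or a coordinate of $w$. We extend Section 4 by applying $\mathcal L$ to $P(\chi(z,\lambda))$, with $\chi$ acting coordinatewise.

## 6 THEORETICAL INVESTIGATION

Let $\Omega=\{(z,\lambda):\operatorname{Re}\lambda>8\|\operatorname{Im}z\|^2\}$. A holomorphic function $H$ on $\Omega$, real at real points, is *dominated by* $A:\mathbb R^M\to(0,\infty)$ if, for all real $x$, we have $|H(x,1)|\le A(x)$ and

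$$|H(x+\zeta,\lambda)|\le(6|1+\lambda|^2)^7A(x)\quad\text{when }\operatorname{Re}\lambda\ge\tfrac12,\ \operatorname{Re}\lambda>8\|\zeta\|^2.\tag{6}$$

We first show that the correction changes such a function only slightly.

**Lemma 6.1 (Affine correction).** *Let $H$ be dominated by $A$, let $x_1,\dots,x_n\in[-1,1]^M$, and put $\bar z=\theta n^{-1/2}\sum_tx_t$. Then $\mathcal LH$ is real and*

$$|\mathcal LH-H(\bar z,1)|\le A(\bar z)/10.$$

*Moreover, $\mathcal L$ is linear and $\mathcal L1=1$. If $\partial_kH$ is also dominated, then $\partial(\mathcal LH)/\partial x_{tk}=\theta n^{-1/2}\mathcal L(\partial_kH)|_{x_t=0}$.*

Applied to (2), the lemma preserves both positivity and monotonicity.

**Proposition 6.2 (Best-judge lottery).** *The procedure of Section 4 is a valid lottery, and it is blind and manipulation-proof. On every instance and for every $\Delta>0$, its output $\widehat b$ satisfies*

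$$\Pr\big(\mu_{\widehat b}\le\max_j\mu_j-\Delta\big)\le\frac{\sqrt M}{\theta^2n\Delta^2}.$$

The next theorem treats all decisions. From here on, assume $N\ge64$ and $0<\Delta\le1/16$.

**Theorem 6.3 (Labels, polynomials and quantum queries).** *For every decision $\varphi$,*

$$c\min\Big\{N,\frac{\deg_{1/3}(\varphi)}{\Delta^2}\Big\}\le B_\varphi(\Delta,\tfrac14)\le\min\Big\{N,\frac{C\,Q_{1/3}(\varphi)}{\Delta^2}\Big\}.\tag{7}$$

*For $0<\delta\le1/8$ and $L=\log(1/\delta)$,*

$$c\min\Big\{N,\frac{\deg_{2\delta}(\varphi)+L}{\Delta^2}\Big\}\le B_\varphi(\Delta,\delta)\le\min\Big\{N,\,C\,\frac{Q_{\delta/2}(\varphi)+\sqrt M+L}{\Delta^2}\Big\}.\tag{8}$$

For identification and counting, the upper and lower bounds meet.

**Theorem 6.4 (Sharp label budgets).** *Let $1\le K\le M/2$.*

*(a) Top-$K$ identification, with the location of the gap unknown, has*

$$B_K(\Delta)\asymp\min\Big\{N,\frac{\sqrt{KM}}{\Delta^2}\Big\}.$$

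*(b) If $\varphi$ asks whether at least $K$ judges pass, then for all $0<\delta\le1/8$,*

$$B_\varphi(\Delta,\delta)\asymp\min\Big\{N,\frac{\sqrt{M(K+L)}+L}{\Delta^2}\Big\}.$$

## 7 COMPARISON AND LIMITATIONS

For large pools and PCS $3/4$, the best-judge budgets compare as follows.

| Procedure | Blind | Labels |
|---|---|---|
| Largest accuracy on a shared uniform sample | No | $O(\log M/\Delta^2)$ |
| Event lottery | Yes | $O(M\log M/\Delta^2)$ |
| Separate samples with median elimination | Yes | $O(M/\Delta^2)$ |
| Optimal blind procedure | Yes | $\Theta(\sqrt M/\Delta^2)$ |

Our upper bounds use uniform labeling, while the lower bounds allow any use of the predictions. For the tasks in Theorem 6.4, choosing items by disagreement therefore improves the worst-case blind budget by at most a constant factor.

The results concern label counts only. The constants are very large, we give no efficient way to evaluate (4), and we report no experiments. The lower bounds do not cover budgets constrained only in expectation. Manipulation-proofness is proved only for $K=1$, and the dependence of part (a) on a vanishing error probability remains open.

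## REFERENCES

S. Aaronson and A. Ambainis. Forrelation: A problem that optimally separates quantum from classical computing. *STOC*, 2015.

Anonymous. Learning when to seek human guidance for best LLM judge identification. Submitted to ICLR 2027, 2026.

R. Beals, H. Buhrman, R. Cleve, M. Mosca, and R. de Wolf. Quantum lower bounds by polynomials. *Journal of the ACM*, 2001.

H. Buhrman, R. Cleve, R. de Wolf, and C. Zalka. Bounds for small-error and zero-error quantum algorithms. *FOCS*, 1999.

H. Buhrman, I. Newman, H. Röhrig, and R. de Wolf. Robust polynomials and quantum algorithms. *Theory of Computing Systems*, 2007.

R. de Wolf. A note on quantum algorithms and the minimal degree of ε-error polynomials for symmetric functions. *Quantum Information and Computation*, 2008.

S. Dughmi, J. Hartline, R. Kleinberg, and R. Niazadeh. Bernoulli factories and black-box reductions in mechanism design. *STOC*, 2017.

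E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 2006.

R. Frongillo, R. Gomez, A. Thilagar, and B. Waggoner. Efficient competitions and online learning with strategic forecasters. *EC*, 2021.

S. Hara, M. Matsuura, J. Honda, and S. Ito. Active model selection: A variance minimization approach. *Machine Learning*, 2024.

C. Hays, R. Li, B. Flanigan, and M. Raghavan. Strategic candidacy in generative AI arenas. arXiv:2603.26891, 2026.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

P. Høyer, M. Mosca, and R. de Wolf. Quantum search on bounded-error inputs. *ICALP*, 2003.

S. Kalyanakrishnan and P. Stone. Efficient selection of multiple bandit arms: Theory and practice. *ICML*, 2010.

K. Lichtendahl and R. Winkler. Probability elicitation, scoring rules, and competition among forecasters. *Management Science*, 2007.

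A. Nayak and F. Wu. The quantum query complexity of approximating the median and related statistics. *STOC*, 1999.

N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 1994.

R. Paturi. On the degree of polynomials that approximate symmetric Boolean functions. *STOC*, 1992.

A. Sherstov. Making polynomials robust to noise. *STOC*, 2012.

J. Witkowski, R. Freeman, J. Wortman Vaughan, D. Pennock, and A. Krause. Incentive-compatible forecasting competitions. *Management Science*, 2023.

## A PROOFS

### A.1 Proof of Lemma 6.1

**Lemma A.1.** *Let $F$ be entire, $h>0$, $\|x_t\|\le1$ and $\bar z=h\sum_tx_t$. Suppose that $|F(\bar z+\zeta)|\le Ae^{\Gamma\|\zeta\|^2}$ for all $\zeta\in\mathbb C^M$, and that $\rho=4e^2\Gamma nh^2\le1/4$. Then $|\mathcal A_hF-F(\bar z)|\le2\rho A$.*

*Proof.* Put $\Psi(s)=F(\bar z+h\sum_ts_tx_t)$. Then $\mathcal A_hF$ is the value of $\prod_t(1+\partial/\partial s_t)\Psi$ at $s=-\mathbf 1$. Expanding $\Psi$ at zero gives

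$$\mathcal A_hF=\sum_{\alpha}\partial^\alpha\Psi(0)\prod_t\frac{(-1)^{\alpha_t}(1-\alpha_t)}{\alpha_t!}.$$

The constant term is $F(\bar z)$, and the terms with $|\alpha|=1$ vanish.

Let $|\alpha|=k\ge2$. Apply Cauchy's estimate in $k$ directions, counted with repetition, each with radius $(2\Gamma k)^{-1/2}$. This gives $|\partial^\alpha\Psi(0)|\le Ah^k(2e\Gamma k)^{k/2}$.

For $u\ge0$,

$$\sum_{r\ge0}\frac{|1-r|}{r!}u^r=2+(u-1)e^u\le e^{u^2},$$

because the two sides agree at zero and $ue^u\le2ue^{u^2}$. Raising this to the power $n$ and taking $u^2=k/(2n)$ yields

$$\sum_{|\alpha|=k}\prod_t\frac{|1-\alpha_t|}{\alpha_t!}\le(2en/k)^{k/2}.$$

The total error is thus at most $A\sum_{k\ge2}\rho^{k/2}\le2\rho A$. ∎

*Proof of Lemma 6.1.* By (6), the integrand of (3) is $O(|\lambda|^{-3})$ on vertical strips, locally uniformly in $z$. The integral is therefore independent of $a$ and defines an entire function. Conjugate symmetry makes it real on $\mathbb R^M$.

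Put $C_1=6^72^{16}$. On a line $\operatorname{Re}\lambda=a$ where (6) applies and $|a-1|\ge1/2$, the expression in (3) at $z=x+\zeta$ has modulus at most $C_1e^{D_0(a-1)}A(x)$. Taking $a=2+8\|\zeta\|^2$ gives

$$|\widetilde H(x+\zeta)|\le C_1e^{D_0}A(x)\,e^{8D_0\|\zeta\|^2}.\tag{9}$$

For $\zeta=0$, move the line to $a=1/2$. The residue at $\lambda=1$ is $H(x,1)$, so

$$|\widetilde H(x)-H(x,1)|\le C_1e^{-D_0/2}A(x).$$

Choose $D_0$ so that $C_1e^{-D_0/2}\le1/40$. In particular, $|\widetilde 1-1|\le1/40$. By (9) and Lemma A.1, a small universal $\theta$ makes $|\mathcal A_{\theta/\sqrt n}\widetilde H-\widetilde H(\bar z)|\le A(\bar z)/40$. After division by $\widetilde 1$, the total error is at most $3A(\bar z)/39$.

Linearity and $\mathcal L1=1$ are immediate. The derivative formula follows by differentiating the $t$-th factor in (4) and then differentiating under the integral in (3). ∎

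### A.2 Proof of Proposition 6.2

**Lemma A.2.** *On the domain of (1), we have $\operatorname{Re}\gamma>0$, $|\chi|<1$ and $\operatorname{Re}W>0$. Furthermore, let $\phi$ be holomorphic with positive real part on $\{\operatorname{Re}\lambda>2\|\operatorname{Im}z\|^2\}$. For real $x$ and $\operatorname{Re}\lambda>8\|\zeta\|^2$,*

$$\kappa^{-1}\le\frac{|\phi(x+\zeta,\lambda)|}{|\phi(x,1)|}\le\kappa,\qquad\kappa=\frac{3(1+|\lambda|^2)}{\operatorname{Re}\lambda}.$$

*Proof.* Write $z=x+\mathrm iv$ and $\lambda=a+\mathrm ib$ with $a>2v^2$. Then $\operatorname{Re}(z^2+\lambda)>0$, and

$$|\gamma|^4-|z|^4=(b+2xv)^2+(a-2v^2)(a+2x^2)>0.$$

This proves the first statement.

For the second, use the hyperbolic metric $|dw|/\operatorname{Re}w$ on the right half-plane. In this metric, $\log|w|$ is 1-Lipschitz. The distance from $1$ to $\lambda$ has hyperbolic cosine $(1+|\lambda|^2)/(2a)$, so it is at most $\log(\kappa/3)$. By the Schwarz–Pick lemma, the same bound holds between $\phi(x,1)$ and $\phi(x,\lambda)$.

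The map $s\mapsto\phi(x+s\zeta,\lambda)$ is defined on $|s|<2$. Schwarz–Pick bounds the distance between its values at $0$ and $1$ by $\log3$. Adding the two distances proves the claim. ∎

*Proof of Proposition 6.2.* **Validity.** Since $\partial_zW=2W/\gamma$, the integrands in (2) sum over $j$ to $\partial_\tau(\sqrt M/Z)$. At real points they are positive, and $\sqrt M/Z$ increases from $0$ to $1$. Hence $\sum_jG_j=1$ at real points.

For $k\ne j$, define

$$G_{jk}=\int_{\mathbb R}\frac{8\sqrt M\,W_jW_k}{\gamma_j\gamma_kZ^3}\,d\tau.$$

At $(x,1)$, this integral is positive and at most $4G_j(x,1)$.

Up to a constant, each integrand is a product of at most seven factors covered by Lemma A.2. It is therefore bounded in modulus by $\kappa^7$ times its value at $(x,1)$. It follows that $G_j$ and $G_{jk}$ are holomorphic on the convex set $\Omega$, with $G_{jk}=-\partial_kG_j$ and $\sum_jG_j=1$ throughout.

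For $\operatorname{Re}\lambda\ge1/2$, we have $\kappa\le6|1+\lambda|^2$. Thus each of these functions is dominated by its own value at $(x,1)$. Lemma 6.1 gives

$$0<\mathcal LG_j\le1.1\,G_j(\bar z,1),\qquad\sum_j\mathcal LG_j=1,\qquad\frac{\partial\,\mathcal LG_j}{\partial x_{tk}}<0\quad(k\ne j).$$

**Incentives.** The selection probability $p_j$ is $\mathcal LG_j$ evaluated at $(\nu,\dots,\nu)$. It depends only on $\mu$ and decreases in each $\mu_k$ with $k\ne j$. If no member of a coalition becomes more accurate, no outsider loses probability. The coalition therefore cannot gain.

**Accuracy.** For $u>0$, we have $W(u,1)\ge4u^2$ and $W(-u,1)=1/W(u,1)$. Fix real $z$ and $r>0$. Let $J=\{j:z_j\le\max_kz_k-r\}$, and split (2) at $\tau_0=\max_kz_k-r/2$. Sum over all judges below $\tau_0$, and use $Z\ge\sqrt M$ above it. This gives

$$\sum_{j\in J}G_j(z,1)\le\frac{\sqrt M}{Z(\tau_0)}+\frac1{\sqrt M}\sum_{j\in J}W(z_j-\tau_0,1)\le\frac{2\sqrt M}{r^2}.$$

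Take $z=\theta\sqrt n\,\nu$ and $r=2\theta\sqrt n\,\Delta$, and multiply by $1.1$. ∎

### A.3 Proof of Theorem 6.3

Labeling every item gives the upper bound $N$. For the other upper bounds, we use three consequences of (5):

- $P$ is real at real points.
- $|P(w)|\le\max\{1,\|w\|\}^{2T}$ for all complex $w$.
- $|P(w)-P(w')|\le2T\|w-w'\|$ when $\|w\|,\|w'\|\le1$.

#### A.3.1 Constant error

By repetition, take an algorithm with error $1/20$ and $T\le CQ_{1/3}(\varphi)$ queries. Lemma A.2 shows that $H=P(\chi)$ is dominated by $1$, so $|\mathcal LH|\le1.1$. Return a random sign with mean $\mathcal LH/1.1$. This procedure is blind.

Its overall mean is obtained at $\bar z=\theta\sqrt n\,\nu$. Under the margin,

$$|\chi(\bar z_j,1)-\sigma_j|\le\frac1{2\bar z_j^2}\le\frac1{8\theta^2n\Delta^2}.$$

For $n\ge CT/\Delta^2$, this gives $|H(\bar z,1)-P(\sigma)|\le0.1$. The mean output times $\varphi(\sigma)$ is then at least $(0.9-0.1-0.1)/1.1>1/2$. This proves the upper bound in (7).

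#### A.3.2 Small error

The division by $1.1$ prevents a small error. We instead construct a statistic that is exponentially accurate under the margin, and damp it on samples that violate the margin.

Take an algorithm with $T=Q_{\delta/2}(\varphi)$ queries. Put $D=8(T+\log(36/\delta))$ and $n=\lceil C(D+\sqrt M)/\Delta^2\rceil$. Draw three batches of $n$ items. Let $u^{(1)},u^{(2)},u^{(3)}$ be the batch averages of the $x_t$, multiplied by $5/\Delta$. Under the margin, each coordinate has an expectation of modulus at least $10$.

**An accurate statistic.** For $a>2\|\operatorname{Im}z\|^2$, define

$$F(z)=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}\lambda=a}P(\chi(z,\lambda))\,\frac{e^{2D\lambda}-e^{D\lambda}}{D\lambda^2}\,d\lambda.$$

As in Appendix A.1, $F$ is entire and real on $\mathbb R^M$. The choice $a=1/D+2\|\operatorname{Im}z\|^2$ gives

$$|F(z)|\le e^2\,e^{4D\|\operatorname{Im}z\|^2}.\tag{10}$$

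Suppose $z=x+\zeta$, where $x$ is real, all $|x_j|\ge1$, and $\|\zeta\|\le1/10$. For $\operatorname{Re}\lambda\ge-1/4$,

$$\operatorname{Re}(z_j^2+\lambda)\ge|z_j|^2-0.27\ge\tfrac23|z_j|^2.$$

Thus $P(\chi)$ extends holomorphically to this half-plane. It is bounded there by $2^T$ and equals $P(\operatorname{sgn}x)$ at $\lambda=0$. The kernel has a simple pole at zero with residue one. Moving the line to $a=-1/4$ gives

$$|F(z)-P(\operatorname{sgn}x)|\le2^Te^{-D/4}\le e^{-D/8}.$$

Using (10) when $\|\zeta\|>1/10$, we conclude that for every $\zeta$,

$$|F(x+\zeta)-P(\operatorname{sgn}x)|\le9e^{-D/8}e^{17D\|\zeta\|^2}.\tag{11}$$

Let $X=\mathcal A_hF$, computed on the third batch with $h=5/(n\Delta)$. Lemma A.1, applied to (10) and (11), shows that $|X|\le12$ always, and that

$$|X-P(\operatorname{sgn}u^{(3)})|\le6e^{-D/8}\quad\text{if all }|u_j^{(3)}|\ge1.\tag{12}$$

These bounds hold for arbitrary $x_t\in[-1,1]^M$.

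**A margin check.** Put $\beta=\theta\sqrt n\,\Delta/5$ and

$$V_j=\big[W(z_j+4\beta,\lambda)^{-1}+W(4\beta-z_j,\lambda)^{-1}\big]^{-1},\qquad J_j=\frac{V_j}{\sum_kV_k}.$$

Each $V_j$ has positive real part, so Lemma A.2 shows that $J_j$ is dominated by $J_j(\cdot,1)$. By Lemma 6.1, the values $\mathcal LJ_j$ on the first batch form a lottery, with $\bar z=\beta u^{(1)}$. Define

$$R=\sum_j\mathcal LJ_j\cdot\mathbf 1\{|u_j^{(2)}|\ge7\}\in[0,1].$$

Each indicator involves a single judge, so $\mathbb ER$ depends only on $\mu$. Under the margin, Hoeffding's inequality gives $\mathbb ER\ge1-2e^{-cn\Delta^2}$.

At $(\bar z,1)$, we have $V_j\ge2\beta^2$ if $|u_j^{(1)}|\le3$, and $V_j\le1/(4\beta^2)$ if $|u_j^{(1)}|\ge5$. If a judge of the first kind exists, judges of the second kind therefore have total lottery probability at most

$$1.1M/(8\beta^4)\le1/12.\tag{13}$$

**Combination.** Let $S$ be the average of $RX$ over all orderings of the $3n$ draws. Fix the draws, and let $u$ be their overall average multiplied by $5/\Delta$. Hoeffding's (1963) inequality holds for sampling without replacement. Hence all three $u^{(\ell)}$ satisfy $\|u^{(\ell)}-u\|\le1$, except on a fraction $6Me^{-cn\Delta^2}$ of the orderings. On the other orderings there are two cases.

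- If all $|u_j|\ge2$, then (12) gives $|RX|\le1+6e^{-D/8}$.
- Otherwise some $|u_j^{(1)}|\le3$. Also, $|u_k^{(2)}|\ge7$ implies $|u_k^{(1)}|\ge5$. Thus (13) gives $R\le1/12$, and $|RX|\le1$.

On every sample, therefore, $|S|\le1+\eta$, where

$$\eta=6e^{-D/8}+72Me^{-cn\Delta^2}\le\delta/3.$$

Return a random sign with mean $S/(1+\eta)$. Exchangeability and independence give $\mathbb ES=\mathbb ER\cdot X(\nu,\dots,\nu)$, so the procedure is blind. Under the margin, (12) shows that the mean output times $\varphi(\sigma)$ is at least

$$\frac{(1-\eta)(1-\delta-\eta)}{1+\eta}\ge1-2\delta.$$

This proves the upper bound in (8).

#### A.3.3 Lower bounds

Let $N'=2\lfloor N/2\rfloor$. We may assume $B\le N'/16$, since otherwise $B\ge cN$. We may also assume $\Delta\ge1/N$: decreasing $\Delta$ makes the task harder, and at $\Delta=1/N$ the claimed minimum already equals $N$. If $N$ is odd, let every judge be correct on the last item.

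Consider a vector $m$ of even integers with $\|m\|\le N'$. Let $\Phi(m)$ be the output distribution, averaged over uniform $Y$, when judge $j$'s correct answers outnumber its errors by $m_j$ on the first $N'$ items. Blindness makes $\Phi$ well defined.

**Reduction to decision trees.** Write labels and predictions as signs. Fix $\sigma^1,\dots,\sigma^{N'}\in\{\pm1\}^M$. Given $y\in\{\pm1\}^{N'}$, draw independent uniform signs $\epsilon_i$, and set $g_i=\epsilon_i\sigma^i$ and $Y_i=\epsilon_iy_i$. Then $Y$ is uniform, $g$ does not involve $y$, and a label reveals one coordinate of $y$. Consequently,

$$y\mapsto\Phi\Big(\sum_iy_i\sigma^i\Big)\tag{14}$$

is the output distribution of a randomized decision tree of depth at most $B$. In particular, it has degree at most $B$ in $y$.

**A single polynomial.** Write $\nabla_v\Phi(m)=\Phi(m+v)-\Phi(m)$. If $\|m\|\le N'-2(B+1)$, then $m+\sum_{i\le B+1}\sigma^i$ is a sum of $N'-B-1$ sign vectors. Use these as the remaining vectors in (14), with their $y_i$ equal to one. The degree bound gives

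$$\nabla_{2\sigma^1}\cdots\nabla_{2\sigma^{B+1}}\Phi(m)=0.$$

Each $4e_j$ equals $2\sigma+2\sigma'$ for suitable sign vectors, and

$$\nabla_{4e_j}\Phi(m)=\nabla_{2\sigma}\Phi(m)+\nabla_{2\sigma'}\Phi(m+2\sigma).$$

Hence all coordinate differences of order $B+1$ and step $4$ vanish when $\|m\|\le N'-4(B+1)$. By Newton's interpolation formula, $\Phi$ agrees on $4\mathbb Z^M\cap[-N'/2,N'/2]^M$ with a vector-valued polynomial $p$ of degree at most $B$. Write $p_r$ for its homogeneous part of degree $r$.

**Coefficient bounds.** Take every $\sigma^i$ equal to $\sigma$. Draw $y$ uniformly subject to $\sum_iy_i=u$, where $u\in4\mathbb Z$ and $|u|\le N'/2$. After $t$ distinct queries whose answers sum to $s$, the next answer is $\pm1$ with probability

$$\frac{1\pm w}2,\qquad w=\frac{u-s}{N'-t}.\tag{15}$$

Summing over paths expresses $\Phi(u\sigma)$ as a polynomial in $u$ of degree at most $B$. It agrees with $p(u\sigma)$ at more than $B$ points, and hence for all complex $u$.

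For complex $|u|\le N'/4$, we have $|\operatorname{Re}w|\le1/3$, and so

$$\frac{|1+w|+|1-w|}2\le1+(\operatorname{Im}w)^2\le1+\frac{4|u|^2}{N'^2}.$$

Induction along the tree gives $\|p(u\sigma)\|_1\le\exp(4B|u|^2/N'^2)$. For $1\le r\le B$, Cauchy's estimate on $|u|=(N'/4)\sqrt{r/B}$ yields

$$\|p_r(\sigma)\|_1\le\Big(\frac{27B}{rN'^2}\Big)^{r/2}.$$

**Truncation.** Let $k$ be the least multiple of $4$ with $k\ge2\Delta N+1$. Then $k\le\min\{8\Delta N',N'/4\}$. The instance $m=k\sigma$ has margin $\Delta$ and pass pattern $\sigma$. With $C_2=27\cdot64$,

$$\Big\|\Phi(k\sigma)-\sum_{r\le d}k^rp_r(\sigma)\Big\|_1\le\sum_{r>d}\Big(\frac{C_2B\Delta^2}r\Big)^{r/2}\quad\text{for all }\sigma\in\{\pm1\}^M.\tag{16}$$

The right side is at most $1/100$ for $d=\lfloor CB\Delta^2\rfloor$ with $C$ large. It is at most $\delta$ for $d=\lceil4C_2B\Delta^2+\log_2(1/\delta)\rceil$.

Take the mean output of the truncated polynomial, and divide it by one plus this error bound. The two choices of $d$ give, respectively,

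$$\deg_{1/3}(\varphi)\le CB\Delta^2\qquad\text{and}\qquad\deg_{2\delta}(\varphi)\le C(B\Delta^2+L).$$

The first inequality completes (7).

**The confidence term.** Since $\varphi$ is nonconstant, there is $\sigma\in\mathcal S$ whose wrong answer has probability at least $1/2$ under $\Phi(0)$. Compare the transcripts in (15) for $u=0$ and $u=k$. Their conditional probabilities lie in $[1/3,2/3]$ and differ by at most $k/N'$. Their Kullback–Leibler divergence is therefore at most $CB\Delta^2$.

By data processing, the divergence is at least $L/2-\log2\ge L/6$. Hence $L\le CB\Delta^2$, which completes (8). ∎

### A.4 Proof of Theorem 6.4(b)

For this $\varphi$ and $2^{-M}\le\epsilon\le1/3$, both $\deg_\epsilon(\varphi)$ and $Q_\epsilon(\varphi)$ are of order $\sqrt{M(K+\log(1/\epsilon))}$ (Paturi, 1992; Buhrman et al., 1999; de Wolf, 2008). Substitution in (8) proves the claim for $\delta\ge2^{1-M}$. For smaller $\delta$, we have $Q_{\delta/2}(\varphi)\le M\le CL$. Both sides of (8), and the claimed expression, are then of order $\min\{N,L/\Delta^2\}$. ∎

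## B TOP-K IDENTIFICATION

We prove Theorem 6.4(a). The upper bound repeatedly halves the number of mistakes in a working answer, an idea used by Buhrman et al. (2007).

**Procedure.** Start with any set $S$ of $K$ judges. Run phases $s=2^{\lceil\log_2K\rceil},\dots,2,1$. Phase $s$ makes $200s$ attempts of the following form, always with fresh draws.

1. Sample $m=\lceil4M/s\rceil$ judges with replacement from outside $S$. Apply Proposition 6.2 to the distinct judges sampled, using $C\sqrt m/\Delta^2$ labels so that its error bound is at most $1/4$.
2. Do the same inside $S$ with every $x_t$ negated, to select a weak member.
3. Estimate the two selected judges' accuracies on separate samples of size $C/\Delta^2$. Swap them if the outsider scores higher.

The outcome distribution of each step depends on the data only through $\mu$, so the procedure is blind. Its cost is at most $C\sum_ss\sqrt{M/s}/\Delta^2\le C\sqrt{KM}/\Delta^2$.

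**Correctness.** Let $t$ count the top-$K$ judges missing from $S$. An attempt changes $t$ by at most one. It increases $t$ only if step 3 reverses a gap of at least $\Delta$. The conditional probability of this is at most a constant $\epsilon\le1/10$, which we can make as small as we wish. Whenever $t>s/4$, an attempt decreases $t$ with conditional probability at least

$$\big(\tfrac34(1-e^{-1})\big)^2(1-\epsilon)\ge\tfrac15.$$

Suppose phase $s$ starts with $t\le s$. More than $s/4$ increases occur with probability at most $(800e\epsilon)^{\lfloor s/4\rfloor+1}$.

If there are at most $s/4$ increases and the phase ends with $t>s/2$, then $t>s/4$ throughout the phase and fewer than $s$ decreases occurred. Comparison with a $\mathrm{Binomial}(200s,1/5)$ variable bounds this probability by $e^{-4s}$.

For small $\epsilon$, these bounds sum over all phases to less than $1/4$. Outside the failure events, each phase ends with $t\le s/2$, and the last ends with $t=0$.

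**Lower bound.** Make the reductions of Appendix A.3.3. The derivation of (16) applies to any finite output set. It gives polynomials $q_S$, indexed by the $K$-sets $S$ and of degree at most $d=\lfloor CB\Delta^2\rfloor$, such that

$$\sum_S|q_S(\sigma)-\Phi_S(k\sigma)|\le1/100\quad\text{for all }\sigma\in\{\pm1\}^M.$$

We use two published facts.

- The conjunction of $K$ bits is approximated within $1/100$ by a polynomial of degree $O(\sqrt K)$ with values in $[0,1]$ on the cube (Nisan & Szegedy, 1994).
- Suppose a polynomial lies in $[-1/3,4/3]$ on the $M$-cube, is at least $2/3$ at Hamming weight $K\le M/2$, and is at most $1/3$ at weight $K-1$. Then its degree is at least $c\sqrt{KM}$ (Nayak & Wu, 1999).

Let $a_S$ be the first polynomial for the statement that all members of $S$ pass, and put $q=\sum_Sq_Sa_S$. On the cube, $q$ lies in $[-0.01,1.01]$. It is at least $0.73$ when exactly $K$ judges pass, because the procedure returns that set with probability at least $3/4$. It is at most $0.02$ when $K-1$ judges pass, because every $S$ then contains a failing judge. Hence

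$$d+C\sqrt K\ge c\sqrt{KM}.$$

This gives $d\ge c\sqrt{KM}/2$ once $M$ exceeds a universal constant. For smaller $M$, it suffices that $d\ge1$. This holds because two different top-$K$ sets give output distributions at $\ell_1$ distance at least one. In both cases $B\ge c\sqrt{KM}/\Delta^2$, unless $B>N'/16$. ∎
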